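# Instance-Optimal Rates for Active Structure Learning of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the task of finding a Bayesian network structure whose score is within $\epsilon$ of optimal. There are $d$ discrete variables, each may have $k$ parents, and only $k+1$ adaptively chosen variables can be read from a sample. Ben-David and Sabato showed that some distributions allow a saving of order $d^3$ over the naive sample size $\widetilde\Theta(d^{k+3}/\epsilon^2)$, and asked which distributions allow a saving. We answer this question for the dependence on $\epsilon$. According to an explicit criterion, a distribution either requires $\Theta(\epsilon^{-2})$ samples or needs only $O(\epsilon^{-1}\log(1/\epsilon))$. Positive distributions have exactly three optimal rates: $1$, $\epsilon^{-1}$ and $\epsilon^{-2}$. For $k=1$ and arbitrary distributions there are exactly five, the other two being $\epsilon^{-2/3}$ and $\epsilon^{-1}\log(1/\epsilon)$. For every $k$, a true Bayesian network needs either $O(1)$ or $\Omega(\epsilon^{-2/3})$ samples, and the exponent is sharp. One algorithm attains all of our upper bounds. On the positive Bayesian networks in the example class of Ben-David and Sabato, the optimal sample complexity for small $\epsilon$ is $\widetilde\Theta(d^{k-1}/\epsilon)$.

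## 1 Introduction

This paper asks how many samples an active algorithm needs on a given distribution to find a near-optimal Bayesian network structure. We use the observational model of Ben-David and Sabato (2022). Before each sample, the algorithm chooses $k+1$ of the $d$ variables to observe. It eventually stops and outputs a directed acyclic graph (DAG) of in-degree at most $k$. On every distribution, this graph must be $\epsilon$-optimal with probability $1-\delta$.

A naive algorithm uses $\widetilde\Theta(d^{k+3}/\epsilon^2)$ samples. Ben-David and Sabato proposed the algorithm ActiveBNSL and constructed a class of *stable* distributions on which its guarantee, for small $\epsilon$, is $\widetilde O(d^k/\epsilon^2)$. They left open the problem of characterizing all distributions that allow a reduction.

We fix the distribution $P$ and let $\epsilon\to0$. The cost is then governed by ties between optimal structures. Ties are common: they occur whenever $P$ is a Bayesian network in which some node has fewer than $k$ parents and more than $k$ non-descendants. We prove the following.

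- **Arbitrary distributions.** An unbounded saving over the rate $\epsilon^{-2}$ is possible exactly when some optimal graph is *dominant*. In that case the rate drops at once to $O(\epsilon^{-1}\log(1/\epsilon))$ (Theorem 7).
- **Positive distributions.** The rate is $1$, $\epsilon^{-1}$ or $\epsilon^{-2}$ (Theorem 9). On the positive Bayesian networks in the stable class above, the best possible saving over the naive algorithm is $\widetilde\Theta(d^4/\epsilon)$ (Corollary 11).
- **Bayesian networks, with zeros allowed.** No rate lies strictly between $1$ and $\epsilon^{-2/3}$, and $\epsilon^{-2/3}$ occurs for every $k$ (Theorem 12).
- **Trees.** For $k=1$, every distribution has one of five rates (Theorem 19). Table 1 shows that all five occur with three bits.

| Distribution of $(X_1,X_2,X_3)$ | Optimal rate |
|---|---|
| $X_1,X_3$ are noisy copies of a fair bit $X_2$ | $1$ |
| $X_1=X_2$ is a fair bit, and $X_3$ is an independent fair bit | $\epsilon^{-2/3}$ |
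| Three independent fair bits | $\epsilon^{-1}$ |
| $X_1=X_2=X_3$ is a fair bit | $\epsilon^{-1}\log(1/\epsilon)$ |
| Three noisy copies of a hidden fair bit | $\epsilon^{-2}$ |

*Table 1: The five rates for $k=1$. Noisy copies are flipped independently with probability $1/4$.*

The main difficulty is to rule out other rates. In general, two tied models can agree to high order near $P$, and this could produce many exponents. We use the fact that a graph with an unused parent slot creates further ties. When $P$ has zeros, we turn this fact into an induction on the last node of the graph.

Our results concern samples only, and our algorithm is not computationally efficient. For $k\ge2$ and distributions with zeros, we do not classify all rates below $\epsilon^{-1}$.

**Paper structure.** Section 2 covers related work and Section 3 fixes notation. Section 4 gives the algorithm, and Section 5 a general lower bound. Sections 6 to 9 prove the four results above, in order. Section 10 lists open questions. Three technical proofs appear in the appendix.

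## 2 Related work

The closest work is that of Ben-David and Sabato (2022). If a set of $v$ variables is stable with gap $\gamma$, their bound is $\widetilde O(d^2v^{k+1}/\gamma^2+d^k(d-v)^3/\epsilon^2)$. They give no lower bound for general algorithms. Scarlett and Cevher (2017) prove minimax lower bounds for the active recovery of undirected models.

With full observations, an upper bound of order $\epsilon^{-2}$ goes back to Höffgen (1993). Near-linear dependence on $1/\epsilon$ is possible under the promise that $P$ is a tree model (Bhattacharyya et al., 2021; Daskalakis and Pan, 2021), or when the output may be a mixture of networks (Bhattacharyya et al., 2024). Our algorithm has no promise and must output one graph.

Bhattacharyya et al. (2021) also prove a worst-case lower bound of order $\epsilon^{-2}$, using essentially the last row of Table 1. They note that rare values make the testing of mutual information cost $\epsilon^{-1}\log(1/\epsilon)$. The logarithm in our results has the same source.

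Vuong (1989) showed that the likelihood ratio of two fitted regular models fluctuates on a smaller scale when their best approximations to $P$ coincide. This idea underlies our distinction between $\epsilon^{-2}$ and $\epsilon^{-1}$ for positive distributions. Evans (2020) relates the difficulty of identifying the true model to the order of contact between models.

Our measure of complexity and the change-of-measure method come from pure exploration in bandits (Kaufmann et al., 2016; Degenne and Koolen, 2019). There, optimal costs as $\delta\to0$ are expressed by variational formulas. Finite lists of possible rates are known for concept classes in universal learning (Bousquet et al., 2021; Hanneke and Moran, 2026), where the learner need not know when to stop.

## 3 Setting and Notation

Let $k\ge1$ and $d\ge k+2$. Each variable $X_i$ has a known alphabet of size between $2$ and $q$. The true distribution is $P$. We write $Q_A$ for the marginal of $Q$ on $A\subseteq[d]$, and use the subscript $-v$ for $[d]\setminus\{v\}$. A value of $X_A$ is a *cell*. It is *null* if its $P$-probability is zero.

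All graphs are DAGs of in-degree at most $k$. For a graph $G$ with parent sets $\Pi_i$, let $Q^G(x):=\prod_iQ(x_i\mid x_{\Pi_i})$, where undefined conditionals are taken to be uniform. The score of $G$ is $\mathcal S_Q(G):=-\sum_iH_Q(X_i\mid X_{\Pi_i})$. It satisfies the standard identities
$$\mathcal S_Q(G)=\mathbb E_Q\log Q^G=\max_R\mathbb E_Q\log R=-H(Q)-\mathrm{KL}(Q\|Q^G),\tag{1}$$
where $R$ ranges over the distributions that factorize along $G$. The *regret* of $G$ under $Q$ is $\max_{G'}\mathcal S_Q(G')-\mathcal S_Q(G)$.

An algorithm is *correct* if, on every distribution, it stops almost surely and outputs a graph of regret at most $\epsilon$ with probability at least $1-\delta$. We assume $\delta\le1/20$ and $\epsilon\le1/3$. Let $N$ be the number of samples drawn, and let $N^*$ be the infimum of $\mathbb E_PN$ over correct algorithms.

We say that $P$ *has rate* $\rho(\epsilon)$ if $N^*=\Theta(\rho(\epsilon)\log(1/\delta))$ for all $\epsilon\le\epsilon_0(P)$. One-sided bounds on the rate are defined in the same way. Constants may depend on $P$ unless we say otherwise.

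**Saturated graphs.** A graph is *saturated* if it has a topological order in which the $i$th node has $\min(i-1,k)$ parents. The words "last node" and "predecessor" refer to such an order. Any graph can be saturated along any topological order by adding edges, and this never lowers its score. We therefore assume that outputs are saturated. The *blocks* of a saturated graph are its $d-k$ sets $\{i\}\cup\Pi_i$ of size $k+1$.

For nonempty $A$, define
$$u_G(A):=|\{i:\{i\}\cup\Pi_i=A\}|-|\{i:\Pi_i=A\}|,$$
so that $\mathcal S_Q(G)=-\sum_Au_G(A)H(Q_A)$. For saturated $G$, the vector $u_G$ equals one on blocks and is otherwise supported on sets of size $k$.

Graphs with the same vector are *equivalent*. This is Markov equivalence, since $u_G$ is the standard imset up to sign and translation (Studený, 2005). The following lemma is proved in the appendix.

**Lemma 1.** *Saturated graphs with the same blocks are equivalent.*

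Let $\mathcal O(Q)$ be the set of optimal saturated graphs for $Q$, and put $\mathcal O:=\mathcal O(P)$. We say that $P$ *has ties* if $\mathcal O$ contains two inequivalent graphs.

**Neighborhoods and levels.** Let $h^2(p,p'):=\sum_a(\sqrt{p(a)}-\sqrt{p'(a)})^2$. Then $h$ is a metric and $h^2\le\mathrm{KL}$. Define
$$\mathcal B(t):=\{Q: h^2(P_A,Q_A)\le t\text{ whenever }|A|=k+1\},$$
$$\Lambda:=\{x:P_A(x_A)>0\text{ whenever }|A|=k+1\}.$$
The set $\Lambda$ consists of the assignments that no observable marginal rules out. It contains the support of $P$. By continuity, there is $t_0>0$ such that $\mathcal O(Q)\subseteq\mathcal O$ for all $Q\in\mathcal B(t_0)$.

We use four *levels*. At level $\ell$, the relation $\varphi_\ell(s)=\Theta(\epsilon)$ is equivalent to $s^{-2}=\Theta(\rho_\ell(\epsilon))$.

| $\ell$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\varphi_\ell(s)$ | $s$ | $s^2\log(1/s)$ | $s^2$ | $s^3$ |
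| $\rho_\ell(\epsilon)$ | $\epsilon^{-2}$ | $\epsilon^{-1}\log(1/\epsilon)$ | $\epsilon^{-1}$ | $\epsilon^{-2/3}$ |

## 4 An Interactive Algorithm: Certify

ActiveBNSL keeps a separate confidence interval for each conditional entropy. Our algorithm keeps a confidence set of joint distributions, so errors that affect two graphs equally cancel.

Let $L:=\binom dk+\binom d{k+1}$. Let $D_j$ be the distance from $j$ to the nearest integer of the form $\lceil\log_2\rho(\epsilon)\rceil$, where $\rho\in\{1,\rho_1,\dots,\rho_4\}$. Set
$$\delta_j:=\frac{\delta}{12(1+D_j)^2},\qquad w_j:=2\left(q^{k+1}+\log\frac{2L}{\delta_j}\right).$$

**Algorithm Certify.** For $j=\lceil\log_2L\rceil,\lceil\log_2L\rceil+1,\dots$, perform the following round. Each step uses fresh samples, and $\hat P_A$ denotes their empirical distribution.

1. Observe each set $A$ of size $k+1$ in $n=\lceil2^j/L\rceil$ samples. Let $\mathcal C$ be the set of distributions $Q$ with $h^2(Q_A,\hat P_A)\le w_j/n$ for all these sets.
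2. Let $\mathcal K$ consist of the sets $A$ for which $u_G(A)$ is not constant over $G\in\bigcup_{Q\in\mathcal C}\mathcal O(Q)$. Observe each $A\in\mathcal K$ in $n'=\lceil2^j/|\mathcal K|\rceil$ samples. Remove from $\mathcal C$ every $Q$ with $h^2(Q_A,\hat P_A)>w_j/n'$ for some $A\in\mathcal K$.
3. If a saturated graph has regret at most $\epsilon$ under every $Q\in\mathcal C$, return it.

**Theorem 2.** *Certify is correct. If some graph has regret $O(\varphi_\ell(s))$ throughout $\mathcal B(s^2)$, then $\mathbb E_PN=O(\rho_\ell(\epsilon)\log(1/\delta))$. If $P$ has no ties, then $\mathbb E_PN=O(\log(1/\delta))$.*

Call a round *good* if $P\in\mathcal C$ at its end. For the empirical distribution $\hat p$ of $n$ draws from a law $p$ on $D$ points, Agrawal (2020, Theorem I.3) gives $\mathbb E\exp(n\,\mathrm{KL}(\hat p\|p)/2)\le2^{D-1}$. By Markov's inequality and a union bound, round $j$ is good with probability at least $1-\delta_j$. In a good round, the triangle inequality gives, already after Step 1,
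$$\mathcal C\subseteq\mathcal B(4Lw_j2^{-j}).\tag{2}$$

**Lemma 3.** *Let $\rho\in\{1,\rho_1,\dots,\rho_4\}$ and $M\ge1$. Suppose that every good round with $2^j\ge M\rho(\epsilon)w_j$ returns a graph. Then*
$$\mathbb E_PN\le C\big(M\rho(\epsilon)\log(dM/\delta)+L\big),$$
*where $C$ depends only on $k$ and $q$.*

*Proof.* If $2^j=y\rho(\epsilon)$ with $y\ge1$, then $D_j\le1+\log_2y$. Hence $w_j\le C_1(\log(d/\delta)+\log(2+\log_2y))$, and the condition of the lemma holds whenever $y\ge C_2M\log(dM/\delta)$. From that point on, each round returns with conditional probability at least $3/4$. Round $j$ costs at most $4\cdot2^j$ samples, so summing a geometric series proves the bound. ∎

*Proof of Theorem 2.* A graph returned in a good round is $\epsilon$-optimal, and $\sum_j\delta_j\le\delta$. By (2) and continuity, every sufficiently late good round returns, so Certify stops almost surely.

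The first bound follows from (2) and Lemma 3, with $M$ a sufficiently large constant. If $P$ has no ties, an optimal graph has zero regret throughout $\mathcal B(t_0)$, and Lemma 3 applies with $\rho=1$. ∎

## 5 A General Lower Bound

We may assume that an algorithm always observes exactly $k+1$ variables. Let $n_A$ be its expected number of observations of $A$ under $P$, and suppose $\mathbb E_PN<\infty$. Wald's identity and data processing give the usual inequality (see Kaufmann et al., 2016, Lemma 1)
$$\sum_An_A\,\mathrm{KL}(P_A\|Q_A)\ge\mathrm{kl}\big(\mathbb P_P(E),\mathbb P_Q(E)\big).\tag{3}$$
Here $E$ is any event determined by the output, and $\mathrm{kl}$ is the binary relative entropy.

**Definition 4.** A family of distributions $(Q_s)$, defined for small $s>0$, is *admissible* if $\|Q_s-P\|_1=O(s)$ and $Q_s(\Lambda^c)=O(s^2)$. A graph is *beaten at level $\ell$* if its regret under some admissible family is $\Omega(\varphi_\ell(s))$.

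A graph beaten at one level is beaten at all higher levels. An admissible family satisfies
$$\mathrm{KL}(P_A\|(Q_s)_A)=O(s^2)\qquad\text{for }|A|=k+1.\tag{4}$$
To see this, sum $p\log(p/y)\le(p-y)+(p-y)^2/y$ over the non-null cells. The linear terms add up to the $Q_s$-mass of the null cells.

**Theorem 5.** *If every graph in $\mathcal O$ is beaten at level $\ell$, then $P$ has rate at least $\rho_\ell$. If $P$ has no ties, then it has rate $1$.*

The hypothesis allows a different family for each graph, and an algorithm may randomize its output. The proof shows that two families suffice for all graphs.

*Proof.* Let $\mathcal T$ be the convex cone of pairs $\theta=(\Delta,\Delta')$ of signed measures such that both have total mass zero, both are nonnegative outside the support of $P$, and $\Delta$ vanishes outside $\Lambda$. Put $Q_{s,\theta}:=P+s\Delta+s^2\Delta'$.

For fixed $\theta$, this family is admissible. Conversely, every admissible family is $Q_{s,\theta_s}$ for bounded $\theta_s\in\mathcal T$. Indeed, take
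$$s\Delta=Q_s1_\Lambda-Q_s(\Lambda)P,\qquad s^2\Delta'=Q_s1_{\Lambda^c}-Q_s(\Lambda^c)P.$$

Apply Taylor's theorem to $y\log y$ in each non-null cell. A null cell $a$ has mass $s^2\Delta'_A(a)$. With $\varphi_0:=1$, we obtain, uniformly for bounded $\theta$,
$$\mathcal S_{Q_{s,\theta}}(G)=\sum_{i=0}^4f_i^G(\theta)\varphi_i(s)+O(s^4).$$
Each $f_i^G$ is a polynomial, except that $f_3^G$ also has terms $\Delta'_A(a)\log\Delta'_A(a)$ for null cells. These functions are continuous on $\mathcal T$ and analytic on its relative interior. Hence there is a point $\theta^\circ$ at which a difference $f_i^G-f_i^{G'}$ vanishes only if it vanishes identically.

Let the saturated graph $G^\circ$ maximize $(f^G_0(\theta^\circ),\dots,f^G_\ell(\theta^\circ))$ lexicographically. Then $G^\circ\in\mathcal O$, so some admissible family $(Q_s)$ beats it at level $\ell$. Consider any saturated $G$.

- If its vector differs from that of $G^\circ$, its regret under $Q_{s,\theta^\circ}$ is $\Omega(\varphi_\ell(s))$.
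- Otherwise, $f^G_i\equiv f^{G^\circ}_i$ for $i\le\ell$. The two scores under $Q_s$ then differ by $o(\varphi_\ell(s))$, so the regret of $G$ under $Q_s$ is $\Omega(\varphi_\ell(s))$.

Choose $s$ so that $\varphi_\ell(s)$ is a large constant times $\epsilon$. No saturated graph is $\epsilon$-optimal for both $Q_s$ and $Q_{s,\theta^\circ}$. For one of these distributions, call it $Q$, the event that the output is not $\epsilon$-optimal for $Q$ has probability at least $1/2$ under $P$. Its probability under $Q$ is at most $\delta$. Now (3) and (4) give $\mathbb E_PN=\Omega(s^{-2}\log(1/\delta))$.

For the second claim, name two symbols of each alphabet $0$ and $1$, and define
$$\chi_A(x):=\prod_{i\in A}(1[x_i=0]-1[x_i=1])\prod_{i\notin A}1[x_i=0].$$
The marginal of $\chi_A$ on a set is zero unless that set contains $A$.

Suppose $P$ has no ties. Take a set $A$ of size $k+1$ that is not a block of the optimal graphs, and let $Q$ be the uniform distribution plus a small multiple of $\chi_A$. Then $Q$ is positive, and all graphs in $\mathcal O$ have positive regret under it. For small $\epsilon$, (3) gives $\mathbb E_PN=\Omega(\log(1/\delta))$. Theorem 2 matches this bound. ∎

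## 6 The Sample Complexity of an Arbitrary Distribution

Let $z_G(x)$ count the nodes $i$ with $P(x_{\Pi_i})>0$ and $P(x_i\mid x_{\Pi_i})=0$. It is the number of hard constraints of $G$ that $x$ violates. Equivalently, $z_G(x)=\sum_Au_G(A)1[P_A(x_A)=0]$.

**Definition 6.** A graph $G\in\mathcal O$ is *dominant* if $P^G(x)\ge P^{G'}(x)$ for all $G'\in\mathcal O$ and $x\in\Lambda$. It is *safe* if it is dominant and $z_G(x)\le z_{G'}(x)$ for all $G'\in\mathcal O$ and all $x$.

**Theorem 7.** *Let $P$ be any distribution.*

1. *If there is no dominant graph, $P$ has rate $\epsilon^{-2}$.*
2. *If there is a dominant graph but no safe graph, $P$ has rate $\epsilon^{-1}\log(1/\epsilon)$.*
3. *If there is a safe graph, $P$ has rate at most $\epsilon^{-1}$.*

The theorem follows from one expansion of the score.

**Lemma 8.** *Let $Q\in\mathcal B(t)$ and $\tau:=Q(\Lambda^c)$. Then $\tau\le Lt$, and every saturated $G$ satisfies*
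$$\mathcal S_Q(G)=\sum_{x\in\Lambda}Q(x)\log P^G(x)-\log(1/\tau)\sum_{x\notin\Lambda}Q(x)z_G(x)+O(t),$$
*where the middle term is zero if $\tau=0$.*

*Proof.* The null cells of each marginal have total $Q$-mass at most $t$, so $\tau\le Lt$. Consider a cell with $P$-mass $p$ and $Q$-mass $y$.

If $p>0$, then $|y-p|\le2\sqrt t$, so $y\log y=y\log p+(y-p)+O(t)$. Over the non-null cells of a marginal, the terms $y-p$ sum to $O(t)$. If $p=0$, then $y\le\tau$, so $y\log y=y\log\tau+O(\tau)$.

Sum these identities with weights $u_G(A)$. The terms $y\log\tau$ give the middle term. The terms $y\log p$ give the first term, plus a contribution $O(\tau)$ from outside $\Lambda$. ∎

*Proof of Theorem 7.* For $s^2\le t_0$ and $Q\in\mathcal B(s^2)$, the regret of $G\in\mathcal O$ is attained against a member of $\mathcal O$. It is $O(s)$, since each entropy changes by $O(s)$. By Lemma 8, it is $O(s^2\log(1/s))$ if $G$ is dominant, and $O(s^2)$ if $G$ is safe. Theorem 2 gives the upper bounds.

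If $G\in\mathcal O$ is not dominant, choose $G'\in\mathcal O$ and $x\in\Lambda$ with $P^{G'}(x)>P^G(x)$. Under $(1-s)P+s\delta_x$, Lemma 8 shows that $G'$ leads by $s\log(P^{G'}(x)/P^G(x))+O(s^2)$. Thus $G$ is beaten at level 1.

If $G$ is dominant but not safe, choose $G'\in\mathcal O$ and $x$ with $z_{G'}(x)<z_G(x)$. Then $x\notin\Lambda$. Under $(1-s^2)P+s^2\delta_x$, the graph $G'$ leads by at least $2s^2\log(1/s)-O(s^2)$. Thus $G$ is beaten at level 2. Theorem 5 gives the lower bounds. ∎

## 7 Positive Distributions

In this section $P(x)>0$ for all $x$. We complete the classification and bound the leading constants in terms of three quantities.

- $m$ is the number of sets that are blocks of some graph in $\mathcal O$, minus $d-k$.
- $K$ is the number of sets $A$ for which $u_G(A)$ is not constant over $\mathcal O$.
- $r:=\max_{G,G'\in\mathcal O}\|u_G-u_{G'}\|_1$.

We have $K\le L$ and $r\le4d$. By Lemma 1, $P$ has ties exactly when $m\ge1$.

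**Theorem 9.** *Let $P$ be positive and $\epsilon\le\epsilon_0(P)$. Below, $c_0>0$ is absolute and $C$ depends only on $k$ and $q$.*

1. *If $P$ has no ties, it has rate $1$.*
2. *If $P$ has ties and $P^G$ is the same for all $G\in\mathcal O$, it has rate $\epsilon^{-1}$. More precisely,*
$$c_0\,\frac{m\log(1/\delta)}{\epsilon}\le N^*\le C\,\frac{Kr\log(d/\delta)}{\epsilon}.$$
3. *Otherwise, $P$ has rate $\epsilon^{-2}$, and $N^*\le CKr^2\log(d/\delta)/\epsilon^2$.*

*Certify attains these upper bounds.*

**Lemma 10.** *If $P$ is positive and $\epsilon$ is sufficiently small, then $N^*\ge c_0m\log(1/\delta)/\epsilon$.*

*Proof.* Assume $m\ge1$. Let $\mathcal U$ be the collection of all blocks of graphs in $\mathcal O$. For $A\in\mathcal U$ and $Q=P+\sigma_A\chi_A$,
$$H(P_A)-H(Q_A)=\sum_a(Q_A(a)-P_A(a))\log P_A(a)+\mathrm{KL}(Q_A\|P_A).$$
Choose the sign of $\sigma_A$ to make the first term nonnegative, and its size to make the second equal $2\epsilon$. For small $\epsilon$, we then have $\mathrm{KL}(P_A\|Q_A)\le3\epsilon$.

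Let $J$ be a set of blocks of a single graph in $\mathcal O$, and put $Q_J:=P+\sum_{A\in J}\sigma_A\chi_A$. For small $\epsilon$, this is a distribution. Among marginals of size at most $k+1$, only those indexed by $J$ have changed. Hence a saturated graph that omits a member of $J$ has regret at least $2\epsilon$ under $Q_J$.

Let $E_J$ be the event that the output $\hat G$ omits a member of $J$. Then
$$3\epsilon\sum_{A\in J}n_A\ge\mathrm{kl}\big(\mathbb P_P(E_J),\mathbb P_{Q_J}(E_J)\big),\qquad\mathbb P_{Q_J}(E_J)\le\delta.\tag{5}$$
Call $A\in\mathcal U$ *heavy* if, under $P$, it is a block of $\hat G$ with probability greater than $1/2$. If at least $m/2$ sets are not heavy, apply (5) to each of them separately and sum.

Otherwise, every saturated graph omits at least $\lceil m/2\rceil$ heavy sets, since it omits at least $m$ members of $\mathcal U$. Draw an independent copy $G'$ of $\hat G$. For small $\epsilon$, it belongs to $\mathcal O$ with probability at least $1-\delta$. If it does, include each of its blocks in $J$ independently with probability $1/m$. If it does not, set $J=\emptyset$.

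Given $\hat G$, fix $\lceil m/2\rceil$ heavy sets that it omits. Let $Z$ count those that are blocks of $G'$, with $Z=0$ if $G'\notin\mathcal O$. Then $Z\le m$ and $\mathbb EZ\ge(1/2-\delta)m/2$. Therefore,
$$\mathbb E_J\mathbb P_P(E_J)\ge\mathbb E\big[1-(1-1/m)^Z\big]\ge\frac{\mathbb EZ}{2m}\ge0.11.$$
Average (5) over $J$ and use the joint convexity of $\mathrm{kl}$. This gives $3\epsilon\,\mathbb E_PN/m\ge\mathrm{kl}(0.11,\delta)$, which proves the lemma. ∎

*Proof of Theorem 9.* Here $\Lambda$ is the whole space, and each $P^G$ sums to one. So a dominant graph exists exactly when all $P^G$ with $G\in\mathcal O$ coincide. Part 1 and the lower bounds now follow from Theorems 5 and 7 and Lemma 10.

For the upper bounds, consider a good round with $2^j\ge M\rho(\epsilon)w_j$, where $\rho$ is the claimed rate. For small $\epsilon$, the radius in (2) is below $t_0$. Thus $\mathcal K$ consists of exactly the $K$ sets defined above.

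For $Q\in\mathcal C$ and $A\in\mathcal K$, we have $h^2(P_A,Q_A)\le t:=4K/(M\rho(\epsilon))$. Once $t\le\min_xP(x)$, this gives $\mathrm{KL}(Q_A\|P_A)\le\chi^2(Q_A\|P_A)\le9t$. For $G,G'\in\mathcal O$,
$$\mathcal S_Q(G')-\mathcal S_Q(G)=\sum_{A\in\mathcal K}(u_{G'}-u_G)(A)\Big[(\mathbb E_Q-\mathbb E_P)\log P_A+\mathrm{KL}(Q_A\|P_A)\Big].$$
In part 2, the first terms sum to $(\mathbb E_Q-\mathbb E_P)\log(P^{G'}/P^G)=0$. The regret is therefore at most $9rt$, and $M=36Kr$ suffices.

In part 3, Cauchy–Schwarz bounds the absolute value of each first term by $(9t\,\mathbb E_P\log^2P_A)^{1/2}\le(9tq^{k+1})^{1/2}$. Thus $M$ of order $Kr^2$ suffices. Lemma 3 completes both parts. ∎

**A class of stable distributions.** Ben-David and Sabato (2022, Section 8 of the arXiv version) start from a distribution with a unique optimal equivalence class and append a slightly noisy copy $X_b$ of a childless variable $X_a$. Put $V:=[d]\setminus\{a,b\}$. Their construction and their stability theorem give the following properties.

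- (i) All optimal graphs for $P_{-b}$, saturated or not, are equivalent.
- (ii) $X_b$ is dependent on $X_a$, and independent of $X_V$ given $X_a$.
- (iii) No optimal graph for $P$ has an edge from $\{a,b\}$ into $V$.

**Corollary 11.** *Let $k\ge2$. Suppose that $P$ is positive and satisfies (i)–(iii), and that $P_{-b}$ factorizes along a graph of in-degree at most $k$. For sufficiently small $\epsilon$,*
$$c_1\,\frac{d^{k-1}\log(1/\delta)}{\epsilon}\le N^*\le C_1\,\frac{d^{k-1}\log(d/\delta)}{\epsilon},$$
*where $c_1,C_1>0$ depend only on $k$ and $q$.*

*Proof.* Under a positive distribution, each node has a unique minimal set given which it is independent of the rest, its Markov boundary (Pearl, 1988).

Let $G_0$ be optimal for $P_{-b}$. Adding $a\to b$ gives an optimal graph for $P$, so $a$ is childless in $G_0$. By (i), no optimal graph results from adding or deleting an edge of $G_0$. Hence $a$ has $k$ parents, and they form its boundary under $P_{-b}$.

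Since $P(x_a\mid x_V,x_b)\propto P(x_a\mid x_V)P(x_b\mid x_a)$, the boundary of $a$ under $P$ consists of these $k$ nodes and $b$. So $a$ has a child in every optimal graph. By (iii), this child is $b$, and $b$ is childless.

The graphs in $\mathcal O$ therefore arise from the optimal graphs for $P_{-b}$ by giving $b$ the parent $a$ and any $k-1$ others. Thus $m=\binom{d-2}{k-1}-1\ge1$, $K\le2(m+1)$ and $r\le4$. All these graphs have $P^G=P$, so part 2 of Theorem 9 applies. ∎

## 8 Realizable Distributions

Call $P$ *realizable* if it factorizes along some graph of in-degree at most $k$. Zeros are now allowed. For such $P$, the optimal graphs are those along which $P$ factorizes, and $\Lambda$ is the support of $P$.

**Theorem 12.** *Let $P$ be realizable. If it has no ties, it has rate $1$. If it has ties, its rate is at least $\epsilon^{-2/3}$ and at most $\epsilon^{-1}\log(1/\epsilon)$. For every $k$, both extremes occur with $k+2$ binary variables.*

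To prove the theorem, we show that an optimal graph that is not beaten at level 4 excludes ties. In Lemmas 13–15, $P$ is realizable and $G\in\mathcal O$ is **not beaten at level 4**. Its last node is $c$, with parent set $W$.

Take any optimal graph $G'$, not necessarily saturated, and conditional tables for $P$ along it. To *push* a row $\kappa$ of a table toward a law $\kappa^*$ means to replace it by $(1-t)\kappa+t\kappa^*$. A symbol is identified with its point mass. A *perturbation* $R_t$ is the distribution obtained by pushing some rows.

**Lemma 13.** *Let $R_t$ be a perturbation. Let $i$ be a node, $\pi$ a value of its parents in $G$, and $Y$ a set of its other predecessors in $G$. Every $2\times2$ minor of the matrix $(R_t(x_i,x_Y,\pi))_{x_i,x_Y}$ is $O(t^2)$. If $P(\pi)=0$, every such minor is $O(t^3)$.*

The proof is in the appendix. It amplifies a discrepancy of order $t$ into a regret of order $t^{3/2}$.

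**Lemma 14.** *If $W'\subseteq[d]\setminus\{c\}$, $|W'|\le k$, and $X_c$ is independent of the remaining variables given $X_{W'}$, then $W'=W$.*

*Proof.* Suppose not. If $W'\subsetneq W$, add to it a node outside $W\cup\{c\}$. We may thus assume that there is $y\in W'\setminus W$. Giving $c$ the parents $W'$ yields an optimal graph $G'$.

First, $X_y$ is a function of $X_W$. Otherwise, it takes two values $\beta_1,\beta_2$ given some $X_W=w$. Choose $\gamma_1\ne\gamma_2$ with $P(X_c=\gamma_1\mid w)>0$, and push $X_c$ toward $\gamma_2$ whenever $X_y=\beta_2$. The corresponding minor is $tP(w,\beta_1)P(w,\beta_2)P(\gamma_1\mid w)$, which contradicts Lemma 13.

Now take $x$ in the support, and obtain $x'$ by changing its $y$-coordinate. Let $\kappa$ be the law of $X_c$ given $x_W$. Let $\kappa'$ be its law given $x'_{W'}$, with $\kappa':=\kappa$ if that cell is null. Choose $\gamma$ with $\kappa(\gamma)<1$ and $\kappa'(\gamma)\ge\kappa(\gamma)$. Put $\sigma:=s$ if $\kappa(\gamma)>0$, and $\sigma:=s^2$ otherwise.

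Obtain $R$ by pushing the row $\kappa'$ toward $\gamma$ by the amount $\sigma$. Let $x^*$ be $x'$ with its $c$-coordinate set to $\gamma$. Define the admissible family
$$Q:=(1-\tau)R+\tau\delta_{x^*},\qquad\tau:=P(x_W)s^2/4.$$
No support point agrees with $x$ on $W$ and with $x'$ at $y$. Hence $R(\gamma\mid x_W)=\kappa(\gamma)$, and $Q(\gamma\mid x_W)\le\kappa(\gamma)+s^2/2$.

The two graphs differ only at $c$. Writing $\tilde\kappa$ for the pushed table,
$$\mathcal S_Q(G')-\mathcal S_Q(G)\ge\mathbb E_Q\log\frac{\tilde\kappa(X_c\mid X_{W'})}{Q(X_c\mid X_W)}\ge\tau\log\frac{\kappa(\gamma)+\sigma(1-\kappa(\gamma))}{\kappa(\gamma)+s^2/2}.$$
The second inequality holds because the expectation under $R$ is a conditional relative entropy. For either choice of $\sigma$, the right side is $\Omega(s^3)$. This is a contradiction. ∎

Write $G-v$ for the subgraph induced on the nodes other than $v$.

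**Lemma 15.** *Let $G'\in\mathcal O$ have last node $v\ne c$, with parent set $\Pi'$.*

1. *$P_{-v}$ factorizes along $G-v$. Hence the graph $\tilde G$, obtained from $G-v$ by appending $v$ with parents $\Pi'$, is optimal.*
2. *If $v\notin W$, deleting the edge $c\to v$ from $\tilde G$, if present, preserves optimality.*
3. *If $v\in W$, then $c\in\Pi'$, and for each $y\in\Pi'\setminus\{c\}$, the variable $X_y$ is a function of $X_{W\setminus\{v\}}$.*

The proof is in the appendix. We now carry out the induction.

**Lemma 16.** *If $P$ is realizable and some $G\in\mathcal O$ is not beaten at level 4, then $P$ has no ties.*

*Proof.* We use induction on $d\ge k+1$. For $d=k+1$, all saturated graphs are equivalent. Let $d\ge k+2$, and let $G'\in\mathcal O$ have last node $v$.

*Case 1: $v=c$.* By Lemma 14, $c$ has the same parents in both graphs. An admissible family for $P_{-c}$ extends to one for $P$ by drawing $X_c$ from its table in $G$. Appending the same parent set for $c$ preserves score differences. So $G-c$ is not beaten at level 4 for $P_{-c}$. By induction, $G-c$ and $G'-c$ are equivalent, and hence so are $G$ and $G'$.

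*Case 2: $v\notin W\cup\{c\}$.* Delete $c\to v$ from $\tilde G$, as allowed by Lemma 15, and saturate along an order ending in $v,c$. The resulting graph $G_1\in\mathcal O$ is equivalent to $G$ by Case 1, so it is not beaten at level 4.

In $G_1$, both $v$ and $c$ are childless and have $k$ parents. Thus $v$ can also serve as its last node. Case 1, applied to $G_1$ and $G'$, shows that they are equivalent.

*Case 3: $v\in W$.* We derive a contradiction. Let $U:=W\setminus\{v\}$ and $Y:=[d]\setminus(W\cup\{c\})$, and note that $Y\ne\emptyset$. Parts 1 and 3 of Lemma 15 give $X_c\perp X_Y\mid X_U$ and $X_v\perp X_Y\mid X_U,X_c$. Therefore,
$$(X_c,X_v)\perp X_Y\mid X_U.\tag{6}$$
For any $y\in Y$, saturate $G-c-v$, append $v$ with parents $U\cup\{y\}$, and then append $c$ with parents $W$. By (6), this graph is in $\mathcal O$. By Case 1, it is equivalent to $G$. Its only block containing $v$ but not $c$ is $W\cup\{y\}$. Since this holds for every $y\in Y$, we must have $Y=\{y\}$.

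The blocks of $G$ are then $W\cup\{y\}$ and $W\cup\{c\}$. So $G$ is equivalent to a graph whose last node is $y$, with parents $W$. For that graph, (6) contradicts Lemma 14. ∎

The last lemma provides the matching upper bound.

**Lemma 17.** *Let $A,B,A',B'$ be sets of nodes with $|A'\cup B'|\le k+1$. Suppose that $x_{A'}=\psi(x_A)$ and $x_{B'}=\psi'(x_B)$ on $\Lambda$. Suppose also that $X_{A'}$ and $X_{B'}$ are independent and have full support under $P$. Then, throughout $\mathcal B(s^2)$,*
$$I_Q(X_{A'};X_{B'})\le I_Q(X_A;X_B)+O(s^3).$$

*Proof.* Since $Q(\Lambda^c)=O(s^2)$, the laws under $Q$ of $(X_{A'},X_{B'})$ and $(\psi(X_A),\psi'(X_B))$ differ by $O(s^2)$. Both lie within $O(s)$ of a positive product law. At that law, mutual information is smooth and has zero gradient, so it is $O(s)$-Lipschitz on this neighborhood. The two mutual informations thus differ by $O(s^3)$. Data processing completes the proof. ∎

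*Proof of Theorem 12.* Theorem 5 covers the case without ties. With ties, Lemma 16 and Theorem 5 give the lower bound. Every $G\in\mathcal O$ is dominant because $P^G=P$, so Theorem 7 gives the upper bound.

For the examples, let $d=k+2$. An equivalence class of saturated graphs is specified by its one nonadjacent pair $\{i,j\}$. Its score is $-H(X)-I(X_i;X_j\mid\text{the rest})$.

First let $X_1,\dots,X_{k+1}$ be uniform bits of even parity, and let $X_d$ be an independent fair bit. The optimal pairs are $\{i,d\}$ for $i\le k+1$, so there are ties. Up to a common term, their scores under $Q$ are $I_Q(X_{[k+1]\setminus\{i\}};X_d)$. By Lemma 17, each has regret $O(s^3)$ on $\mathcal B(s^2)$. The rate is therefore $\epsilon^{-2/3}$.

Next let all variables equal one fair bit. Every pair is optimal. If $x$ is the indicator vector of $\{i,j\}$, then $z_G(x)=2$ for the pair $\{i,j\}$, while $z_G(x)=1$ for any other pair $\{i,l\}$. No graph is safe, so the rate is $\epsilon^{-1}\log(1/\epsilon)$. ∎

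## 9 Trees

Let $k=1$, with $P$ arbitrary. Equivalence classes of saturated graphs are spanning trees. Up to a common term, the score of a tree $T$ is $\sum_{e\in T}I(e)$, where $I(e)$ is the mutual information between the endpoints of $e$ (Chow and Liu, 1968).

An *exchange* for an optimal tree $T$ is a pair $e\in T$, $e'\notin T$ such that $T-e+e'$ is an optimal tree. Write $e=\{a,b\}$ and $e'=\{a',b'\}$, with $a$ and $a'$ in the same component of $T-e$.

**Definition 18.** An optimal tree is *quiet* if each of its exchanges satisfies the following conditions under $P$.

1. $I(e)=I(e')=0$.
2. $X_{a'}$ and $X_{b'}$ have full support.
3. $X_{a'}$ is a function of $X_a$, and $X_{b'}$ is a function of $X_b$.

**Theorem 19.** *For $k=1$, every distribution has one of the five rates in Table 1. If there is no safe tree, the rate is given by Theorem 7. If there is a safe tree, the rate is $1$ when there are no ties, $\epsilon^{-2/3}$ when there are ties and a quiet tree, and $\epsilon^{-1}$ otherwise.*

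*Proof.* We use the exchange theorem of Brualdi (1969). For spanning trees $T,T'$, there is a bijection $e\mapsto e'$ from $T\setminus T'$ to $T'\setminus T$ such that each $T-e+e'$ is a spanning tree. If both trees are optimal, the differences $I(e)-I(e')$ are nonnegative and sum to zero. All these pairs are then exchanges.

By Lemma 17, a quiet tree therefore has regret $O(s^3)$ on $\mathcal B(s^2)$. In view of Theorems 2, 5 and 7, it remains to prove two claims. Both use the fact that laws on two distinct edges extend to a joint law if they agree on any shared endpoint.

*Claim 1: An optimal tree that is not quiet is beaten at level 3.* Take an exchange that violates Definition 18, and consider the first condition that fails.

If it is condition 1, choose $\mu$ with $\mu_{e'}=P_{e'}$ and $\mu_e=P_a\otimes P_b$. Under $Q=(1-s^2)P+s^2\mu$, the information on $e'$ is unchanged. By convexity of relative entropy, $I_Q(e)\le(1-s^2)I_P(e)$.

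If it is condition 2, one endpoint of $e'$ has a null value $\alpha$. Choose a value $\beta$ of the other endpoint with $P(\beta)<1$. Under $\mu$, give $e'$ the values $(\alpha,\beta)$, and draw an endpoint of $e$ outside $e'$ independently from its $P$-marginal. Under $Q=(1-s^2)P+s^2\mu$, we have $I_Q(e)=0$ and $I_Q(e')\ge s^2\log(1/Q(\beta))=\Omega(s^2)$.

For condition 3, we use the following construction. When $I(e)=0$, optimality of $T$ implies that every pair crossing the cut of $T-e$ is independent. Let $\tilde P$ be the product of the marginals of $P$ on the two sides. It has the same pair marginals as $P$, so it is supported on $\Lambda$. If $g,g'$ are centered functions of the respective sides, bounded by one in absolute value, then
$$\nu:=\tilde P\cdot(1+gg')$$
is a distribution on $\Lambda$ with the same one-variable marginals as $P$.

Suppose by symmetry that $X_{a'}$ is not a function of $X_a$. Choose $\alpha$ so that $g:=1[X_{a'}=\alpha]-P(X_{a'}=\alpha\mid X_a)$ is not almost surely zero. Let $g':=1[X_{b'}=\beta]-P(X_{b'}=\beta)$ for any $\beta$. Then $\nu_e=P_e$, whereas
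$$\nu_{e'}(\alpha,\beta)-P_{e'}(\alpha,\beta)=\mathbb E[g^2]\,\mathbb E[g'^2]>0.$$
Under $(1-s)P+s\nu$, the information on $e$ is zero. By Pinsker's inequality, the information on $e'$ is $\Omega(s^2)$.

*Claim 2: If there are ties, a quiet tree is beaten at level 4.* Take any exchange. Form $\nu$ as above, with $g$ and $g'$ centered indicators of a value of $X_{a'}$ and a value of $X_{b'}$. By condition 3, both edges have the same information under $(1-s)P+s\nu$, namely
$$F(s):=\mathbb E_{\tilde P}\big[(1+sgg')\log(1+sgg')\big].$$
By condition 2, $F'(s)=\Theta(s)$. Choose $\mu$ with $\mu_{e'}=\nu_{e'}$ and $\mu_e=P_e$. Under the admissible family $Q=(1-s-s^2)P+s\nu+s^2\mu$,
$$I_Q(e')-I_Q(e)=F(s+s^2)-F(s)=\Omega(s^3).$$
This proves Claim 2 and the theorem. ∎

## 10 Discussion

We characterized the distributions on which an active algorithm can improve on the rate $\epsilon^{-2}$, and found all optimal rates for positive distributions and for trees. The proof of Theorem 2 does not use Step 2 of Certify. Thus the rates come from adaptive stopping, while the adaptive choice of variables improves the dependence on $d$.

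Our bounds on $N^*$ apply once $\epsilon$ is small relative to $P$. In particular, Corollary 11 does not cover the regime, also considered by Ben-David and Sabato, in which the noise in $X_b$ shrinks together with $\epsilon$.

Three questions remain open. The first is whether, for $k\ge2$, a realizable distribution can have a rate strictly between $\epsilon^{-2/3}$ and $\epsilon^{-1}$. The second is whether a distribution that is neither realizable nor positive can have a rate strictly between $1$ and $\epsilon^{-2/3}$. The third is to close the gap between $m$ and $Kr$ in Theorem 9 for general positive distributions.

## Appendix A. Proofs of technical lemmas

*Proof of Lemma 1.* We use induction on $d$, the case $d=k+1$ being immediate. Let $G$ and $G'$ have the same blocks. The last node $c$ of $G$ lies in exactly one block $F$. In $G'$, it is therefore not a parent of any node beyond position $k+1$.

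If $c$ is among the first $k+1$ nodes of $G'$, reorder that complete subgraph to put $c$ last in it. This preserves $u_{G'}$. Now $c$ is childless, with parents $F\setminus\{c\}$, in both graphs. Deleting it leaves two saturated graphs with the same blocks, and the induction hypothesis applies. ∎

*Proof of Lemma 13.* Let $R_t$ be a perturbation along $G'$, and put $\bar R_t:=(R_t)^G$. The matrix in the lemma has rank at most one when formed from $\bar R_t$, and its entries are $O(t)$ if $P(\pi)=0$. It therefore suffices to show $R_t-\bar R_t=O(t^2)$.

For small $t>0$, the entries of $\bar R_t$ are bounded rational functions of $t$, and $\bar R_t\to P$. Hence $R_t-\bar R_t=t\Delta+O(t^2)$ for a signed measure $\Delta$ of total mass zero. Suppose $\Delta\ne0$, and put $t=s^2$.

If $\Delta(x)\ne0$ at a point outside the support of $P$, then $R_t(x)$ and $\bar R_t(x)$ are $O(t)$ and differ by $\Omega(t)$. Thus $\mathrm{KL}(R_t\|\bar R_t)\ge h^2(R_t,\bar R_t)=\Omega(t)$. By (1), $G$ is beaten at level 3, a contradiction.

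Otherwise, $Q:=R_t+s\Delta$ is admissible and has the same support as $R_t$. We show that $\bar R_t$ is nearly the best fit to $Q$ along $G$. Fix a node and a value $\pi$ of its parents in $G$, and let $\kappa_t$ be the corresponding table row of $\bar R_t$.

If $P(\pi)=0$, adding $s\Delta$ does not change this row. Suppose $P(\pi)>0$. Both $R_t$ and $\bar R_t$ have conditional law $\kappa_t$ given $\pi$, so $\Delta(\pi,\cdot)=\Delta(\pi)\kappa_0$. Consequently,
$$Q(\cdot\mid\pi)=\kappa_t+\frac{s\Delta(\pi)}{Q(\pi)}(\kappa_0-\kappa_t).$$
Since $\chi^2(\kappa_0\|\kappa_t)=O(t)$, we get $\mathrm{KL}(Q(\cdot\mid\pi)\|\kappa_t)=O(s^2t)$. Summing over rows gives $\mathcal S_Q(G)=\mathbb E_Q\log\bar R_t+O(s^4)$.

By (1), $\mathcal S_Q(G')\ge\mathbb E_Q\log R_t$. With sums over the support of $P$, it follows that
$$\begin{aligned}\mathcal S_Q(G')-\mathcal S_Q(G)&\ge\mathrm{KL}(R_t\|\bar R_t)+s\sum_x\Delta(x)\log\frac{R_t(x)}{\bar R_t(x)}-O(s^4)\\&\ge s^3\sum_x\frac{\Delta(x)^2}{P(x)}-O(s^4).\end{aligned}$$
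So $G$ is beaten at level 4, again a contradiction. ∎

*Proof of Lemma 15.* **Part 1.** We check the conditional independence required at each node of $G-v$. It is inherited from $G$ unless the node is a child of $v$.

For a child $i$ of $v$, fix a value $\omega$ of its other parents, and let $Y$ be its non-parent predecessors. Define the matrices
$$p_\xi:=\big(P(x_i,x_Y,\omega,X_v=\xi)\big)_{x_i,x_Y},\qquad\bar p:=\sum_\xi p_\xi.$$
Each $p_\xi$ has rank at most one. We need the same for $\bar p$.

In $G'$, push all rows of $v$ toward the uniform law on its $q_v$ symbols. Then $p_\xi$ becomes $(1-t)p_\xi+t\bar p/q_v$. A fixed $2\times2$ minor is a quadratic form in the matrix. Let $D$ be the associated symmetric bilinear form. Lemma 13 gives $D(p_\xi,\bar p)=0$ for every $\xi$. Summing over $\xi$ gives $D(\bar p,\bar p)=0$, as required.

**Part 2.** In $\tilde G$, push all rows of $c$ toward the uniform law. Fix a support point $x$ and a symbol $\gamma\ne x_c$. Let $\lambda$ be the row of the table of $v$ at $x$, and let $\lambda'$ be the row after $x_c$ is changed to $\gamma$.

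Apply Lemma 13 to $c$, with $\pi=x_W$ and with $Y$ consisting of all its other predecessors. Take the rows $x_c,\gamma$, and two columns that agree with $x$ except that $X_v$ is $\xi$ or $\xi'$. The minor equals a factor of size $\Omega(t)$ times $\lambda(\xi)\lambda'(\xi')-\lambda(\xi')\lambda'(\xi)$. Hence $\lambda=\lambda'$, and $c$ is not needed as a parent of $v$.

**Part 3.** Let $U:=W\setminus\{v\}$. If $c\notin\Pi'$, then $c$ is childless in $\tilde G$ and has parents $U$, which contradicts Lemma 14. So $c\in\Pi'$.

Suppose that for some $y\in\Pi'\setminus\{c\}$, the variable $X_y$ has at least two possible values given $X_U=\omega$. Then $y\notin W$. Adding $y\to c$ to $\tilde G$ gives an optimal graph $G''$, along which we perturb.

Let $\alpha(\gamma):=P(X_c=\gamma\mid\omega)$. Below, $\beta$ ranges over the possible values of $X_y$ given $\omega$. Let $\lambda(\xi\mid\gamma,\beta)$ be the table entry for $X_v=\xi$ with $X_c=\gamma$, averaged over the other parents drawn from $P(\cdot\mid\omega,\beta)$.

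We will push the row of $c$ at some $(\omega,\beta)$, and the rows of $v$ with some given $(X_c,X_y)$. With the resulting $\alpha_t$ and $\lambda_t$,
$$R_t(\gamma,\beta,\omega,\xi)=P(\omega,\beta)\,\alpha_t(\gamma\mid\beta)\,\lambda_t(\xi\mid\gamma,\beta).$$
Lemma 13 applies to this matrix in $(\gamma,\beta)$, with $i=c$ and $\pi=(\omega,\xi)$. Choose $\gamma_1$ with $\alpha(\gamma_1)>0$. Choose $\gamma_2\ne\gamma_1$, with $\alpha(\gamma_2)>0$ if possible.

*First perturbation.* For $\beta\ne\beta'$, push $X_c$ toward $\gamma_2$ at $(\omega,\beta')$. The coefficient of $t$ in the minor on rows $\gamma_1,\gamma_2$ and columns $\beta,\beta'$ must vanish. Thus
$$\lambda(\xi\mid\gamma_1,\beta)\,\lambda(\xi\mid\gamma_2,\beta')=0\qquad\text{for all }\xi\text{ and }\beta\ne\beta'.\tag{7}$$

*Second perturbation.* Fix $\beta_1\ne\beta_2$, and fix $\xi$ with $\lambda(\xi\mid\gamma_2,\beta_1)>0$. Push $X_c$ toward $\gamma_2$ at $(\omega,\beta_1)$, and push $X_v$ toward $\xi$ at $(\gamma_1,\beta_2)$. By (7), the diagonal product of the minor is zero, and the other product is $\Theta(t(\alpha(\gamma_2)+t))$. Lemma 13 forces
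$$\alpha(\gamma_2)=0,\qquad P(\omega,\xi)>0.$$
By the choice of $\gamma_2$, we have $X_c=\gamma_1$ given $\omega$. By (7), $\lambda(\xi\mid\gamma_1,\beta)=0$ for all $\beta\ne\beta_1$. Hence $P(\omega,\xi,\beta_2)=0$ and $\lambda(\xi\mid\gamma_1,\beta_1)>0$. Using (7) again gives $\lambda(\xi\mid\gamma_2,\beta_2)=0$.

*Third perturbation.* Push $X_c$ toward $\gamma_2$ at $(\omega,\beta_2)$, and push $X_v$ toward $\xi$ at $(\gamma_2,\beta_2)$. Take a support point with $(X_U,X_y)=(\omega,\beta_2)$, and obtain $x$ from it by setting $x_c=\gamma_2$ and $x_v=\xi$. Both $R_t(x)$ and $R_t(\gamma_2,\omega,\xi)$ are $\Theta(t^2)$.

For a constant $\eta\in(0,1)$, put $Q:=(1-\eta t)R_t+\eta t\,\delta_x$. Since $P(\omega,\xi)>0$, the factor of $c$ in $Q^G(x)$ is $O(\eta t+t^2)$. Also $P(x_{-c})=0$, so there is a first node, before $c$, at which the prefix of $x$ becomes null. Its factor is $O(t)$. Both implied constants are independent of $\eta$.

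For small $\eta$ and then small $t$, (1) gives
$$\mathcal S_Q(G'')-\mathcal S_Q(G)\ge\mathbb E_Q\log\frac{R_t}{Q^G}\ge\eta t\log\frac{R_t(x)}{Q^G(x)}\ge\eta t.$$
With $t=s^2$, this family is admissible and beats $G$ at level 3. This contradiction proves part 3. ∎
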